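# Highly private independence tests for contingency tables of any size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-sample tests of independence for an $r\times c$ table released under $\mu$-Gaussian differential privacy have been justified for tables of fixed size with fixed positive margins. We remove both restrictions. We build a statistic from the best rank-one approximation of the released table and bound its distance from the $\chi^2_{(r-1)(c-1)}$ distribution from above and below, with absolute constants. Suppose that $\mu=o(n^{-1/3})$, where $n$ is the sample size; this range contains the high-privacy regime $\mu\asymp n^{-1/2}$. Then the test keeps its asymptotic level for all table sizes and all margins, zero probabilities included. The $\chi^2$ approximation is accurate uniformly over the margins if and only if $rc=o\{(n\mu)^{4/3}\}$. For $\mu=O(n^{-1/2})$, the test has the optimal separation rate among tests based on the released table, and the same condition determines whether any such test can detect a vanishing amount of dependence.

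**KEYWORDS**
chi-square approximation, Gaussian differential privacy, high-dimensional tables, independence test

## 1 | INTRODUCTION

Statistical agencies publish cross-classifications of variables such as occupation, income and place of residence. These variables often have many categories, some of which are rare or empty. To protect respondents, an agency may add independent Gaussian noise to every cell. An analyst who wishes to test independence then sees only the perturbed table, in which the noise may exceed many of the counts and even some marginal totals.

Several authors have derived null distributions that account for such noise. Wang et al. (2015) and Gaboardi et al. (2016) recalibrated Pearson-type statistics, and Rogers and Kifer (2017) obtained $\chi^2$ limits for minimum chi-square statistics. Our starting point is Theorem 3 of Jung and Kwak (2024). It gives weighted $\chi^2$ limits for two Pearson-type statistics in the high-privacy regime, where the noise variance is proportional to $n$. All these limits concern a fixed table with fixed positive margins, and they come without error bounds. Other approaches secure the level by simulation (Awan & Wang, 2023) or require a mechanism designed for the test (Aliakbarpour et al., 2019; Kim & Schrab, 2023).

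In this paper, we prove a finite-sample theorem in which the table size, the margins and the privacy level are all free. The limit theorem of Jung and Kwak does not extend this far for their statistics, so we use a different one. In their regime, its type I error exceeds the nominal level by at most $O(n^{-1/4})$, whatever the size and the margins of the table. We determine the order of its distance from the $\chi^2$ distribution up to the same remainder. This distance vanishes uniformly over the margins exactly when $rc=o(n^{2/3})$. Beyond that range, no test based on the released table can detect a vanishing amount of dependence.

Several ingredients come from the literature on matrix rank. Our statistic has the form of the rank statistic of Kleibergen and Paap (2006), with a covariance estimate adapted to perturbed counts. For homoscedastic Gaussian matrices, $\chi^2$ upper bounds on such statistics go back to Schott (1984); see also Guggenberger et al. (2012). Lawley (1956) studied, in fixed dimension, the bias that the leading roots induce in the remaining ones. We condition on the leading singular value and vectors as Choi et al. (2017) do, and bound the left and right singular vectors separately as Cai and Zhang (2018) do. Our threshold is on the scale of the phase transition for spiked matrices (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). What is new is the two-sided bound for perturbed multinomial tables, uniform in their size, shape and margins.

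Section 1.1 recalls the privacy framework. Section 2 defines the statistic and states the main theorem. Section 3 treats the type I error and the power, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

### 1.1 | DP and related notions

A randomized algorithm satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) if its outputs on two datasets that differ in one record are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. Replacing a record moves a table of counts by at most $\sqrt2$ in Euclidean norm. Adding independent $N(0,\sigma_n^2)$ noise to each cell, with $\sigma_n=\sqrt2/\mu$, therefore gives $\mu$-GDP (Dong et al., 2022).

We write $\overline{\mathcal S}_d$ for the closed probability simplex in $\mathbb R^d$, $M_d(n,\mathbf p)$ for the multinomial distribution and $D_{\mathbf p}$ for the diagonal matrix with diagonal $\mathbf p$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The Kolmogorov and total variation distances are $d_K$ and $d_{TV}$. The letter $C$ denotes an absolute constant whose value may change from line to line.

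## 2 | DIFFERENTIALLY PRIVATE TESTS FOR LARGE CONTINGENCY TABLES

The analyst observes $\mathbf u=\mathbf x+\mathbf z$, where $\mathbf x\sim M_d(n,\mathbf p)$ and $\mathbf z\sim N_d(\mathbf 0,\sigma_n^2\mathbf I_d)$ are independent, and knows $n$ and $\sigma_n$. Put

$$\kappa=\frac{n}{\sigma_n^2},\qquad \varepsilon=\left(\frac{1+\kappa}{\sigma_n}\right)^{1/2}\asymp(\mu+n\mu^3)^{1/2}.$$

Neither quantity depends on the table. We have $\varepsilon\to0$ when $\mu=o(n^{-1/3})$. In the high-privacy regime $\sigma_n^2=\sigma^2n$, the ratio $\kappa$ is constant and $\varepsilon\asymp n^{-1/4}$.

### 2.1 | Differentially private goodness-of-fit test

We first record a Gaussian approximation of the whole table. Its proof is a standard use of Lindeberg's replacement method.

**Theorem 1.** For all $n$, $d$, $\sigma_n>0$ and $\mathbf p\in\overline{\mathcal S}_d$,

$$d_{TV}\Big(\mathbf u,\;N_d\big(n\mathbf p,\;n(D_{\mathbf p}-\mathbf p\mathbf p^\top)+\sigma_n^2\mathbf I_d\big)\Big)\le Cn/\sigma_n^3 .$$

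For positive $\mathbf p$, the goodness-of-fit statistic $\sum_i(u_i-np_i)^2/(np_i)$ has, under this Gaussian law, exactly the weighted $\chi^2$ distribution in Theorem 2 of Jung and Kwak (2024). Their approximation thus has error at most $C\sigma^{-3}n^{-1/2}$, for any number of cells and any positive null probabilities.

### 2.2 | Differentially private independence test

Let $\mathbb U$ be the perturbed $r\times c$ table, labelled so that $2\le r\le c$, and let $\mathbf u=\mathrm{vec}(\mathbb U)$. The cell probabilities are $\boldsymbol\pi$, and the null hypothesis is

$$H_0:\boldsymbol\pi=\boldsymbol\pi^{(2)}\otimes\boldsymbol\pi^{(1)}\quad\text{for some }\boldsymbol\pi^{(1)}\in\overline{\mathcal S}_r,\ \boldsymbol\pi^{(2)}\in\overline{\mathcal S}_c .$$

Throughout, $k=(r-1)(c-1)$.

The statistics $\chi_n^2$ and $\chi_G^2$ of Jung and Kwak have the form $\sum_{i,j}(u_{ij}-n\check\pi_{ij})^2/(n\check\pi_{ij})$, where $\check\pi_{ij}$ is a product of estimated margins. The row estimates are $u_{i\cdot}/u_{\cdot\cdot}$ for $\chi^2_n$ and $u_{i\cdot}/n-(u_{\cdot\cdot}-n)/(nr)$ for $\chi_G^2$, and the column estimates are analogous. Their Theorem 3 approximates each statistic by a weighted sum of independent $\chi_1^2$ variables. The weights are the eigenvalues of the covariance matrix of the linearized Pearson residuals, evaluated at the true margins. This approximation can fail because of one small margin, or because the table grows.

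**Proposition 1.** Suppose that $H_0$ holds and $\sigma_n^2=n$.

(i) Let $r=c=2$, $\boldsymbol\pi^{(1)}=(n^{-1/2},1-n^{-1/2})$ and $\boldsymbol\pi^{(2)}=(1/2,1/2)$. Then each of $\chi_n^2$ and $\chi_G^2$ is negative with a probability that has a positive limit.

(ii) Let $r=c=\lfloor n^{3/10}\rfloor$ and let the margins be uniform. Then the Kolmogorov distance between $\chi^2_G$ and its weighted $\chi^2$ approximation tends to one.

Both failures come from dividing by noisy marginal totals. We use instead the fact that $H_0$ holds exactly when the table of probabilities has rank one.

Let $\hat{\mathbb U}$ be the best rank-one approximation of $\mathbb U$ in Frobenius norm, with unit left and right singular vectors $\hat{\mathbf a}$ and $\hat{\mathbf b}$. Choose their common sign so that the positive part of $\hat{\mathbf a}$ has at least the norm of its negative part. Let $\hat{\boldsymbol\pi}$ be the Euclidean projection of $\mathrm{vec}(\hat{\mathbb U})/n$ onto $\overline{\mathcal S}_{rc}$.

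For a unit vector $\mathbf v\ne-\mathbf e_1$, let $Q(\mathbf v)$ consist of all but the first column of the reflection

$$\mathbf I-2(\mathbf v+\mathbf e_1)(\mathbf v+\mathbf e_1)^\top/\|\mathbf v+\mathbf e_1\|^2 .$$

These columns form an orthonormal basis of $\mathbf v^\perp$. With $\hat F=Q(\hat{\mathbf b})\otimes Q(\hat{\mathbf a})$, the standardized residuals and the test statistic are

$$\mathbf w=\big\{\hat F^\top(nD_{\hat{\boldsymbol\pi}}+\sigma_n^2\mathbf I_{rc})\hat F\big\}^{-1/2}\hat F^\top\mathbf u\in\mathbb R^k,\qquad T=\|\mathbf w\|^2. \tag{1}$$

They are almost surely well defined and involve no tuning parameter. As functions of $\mathbb U$, they satisfy $\mu$-GDP.

The margins enter our bounds only through

$$\lambda=\frac{n\|\boldsymbol\pi^{(1)}\|\,\|\boldsymbol\pi^{(2)}\|}{\sigma_n}\qquad\text{and}\qquad\eta=\frac{\sqrt k}{\lambda^2}.$$

**Theorem 2.** There is an absolute constant $C$ such that the following statements hold under $H_0$, for all $n\ge1$, $2\le r\le c$, $\mu>0$, $\boldsymbol\pi^{(1)}\in\overline{\mathcal S}_r$ and $\boldsymbol\pi^{(2)}\in\overline{\mathcal S}_c$.

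(i) For every $z$,
$$P(T>z)\le P(\chi_k^2>z)+C\varepsilon .$$

(ii) The error of the $\chi^2$ approximation satisfies
$$C^{-1}\min(1,\eta)-C\varepsilon\;\le\; d_K(T,\chi_k^2)\;\le\; C\min(1,\eta)+C\varepsilon .$$

(iii) The residual vector satisfies
$$d_{TV}\big(\mathbf w,N_k(\mathbf 0,\mathbf I_k)\big)\le C\sqrt{(1+\kappa)(k+\kappa)}\,\big(\lambda^{-1}+\sigma_n^{-1}\big).$$

The reference distribution contains no unknown parameter, so the theorem applies to the test as it is actually carried out. Part (i) does not involve the table at all.

Since $\lambda\ge n/(\sigma_n\sqrt{rc})$, the bound in (iii) is $O(rc/\sqrt n)$ in the high-privacy regime. For a table of fixed size, every function of the residuals is therefore calibrated with error $O(n^{-1/2})$, uniformly over the margins. In both settings of Proposition 1 we have $\eta\to0$, so $d_K(T,\chi^2_k)\to0$.

## 3 | TYPE I ERROR AND POWER

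Fix $\alpha\in(0,1)$. We reject $H_0$ when $T$ exceeds the upper $\alpha$-quantile of $\chi^2_k$. In this section $r$, $c$ and $\boldsymbol\pi$ may depend on $n$ in any way.

### 3.1 | Type I error

We have $k\le rc\le4k$. The quantity $\eta$ is largest at uniform margins, where it is of order $(rc)^{3/2}/(n\mu)^2$. Theorem 2 thus gives the following.

**Corollary 1.** Suppose that $\mu=o(n^{-1/3})$.

(i) The supremum of the type I error over all table sizes and all margins is at most $\alpha+o(1)$.

(ii) Under $H_0$, $d_K(T,\chi_k^2)\to0$ if and only if $n\mu\|\boldsymbol\pi^{(1)}\|\|\boldsymbol\pi^{(2)}\|/(rc)^{1/4}\to\infty$.

(iii) The convergence in (ii) holds uniformly over the margins if and only if $rc=o\{(n\mu)^{4/3}\}$.

No lower bound on the expected counts is needed. When the approximation fails, it does so in the conservative direction.

### 3.2 | Power

Measure dependence by $\rho(\boldsymbol\pi)=\sum_{i,j}|\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j}|$, and put $\rho_n^*=(rc)^{3/4}/(n\mu)$.

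**Theorem 3.** Suppose that $\mu=O(n^{-1/2})$, and let $\rho_n\in(0,1]$.

(i) If $\rho_n/\rho_n^*\to\infty$, the power of the proposed test tends to one uniformly over $\{\boldsymbol\pi:\rho(\boldsymbol\pi)\ge\rho_n\}$.

(ii) If $\rho_n/\rho_n^*\to0$, every test based on $\mathbb U$ with size at most $\alpha+o(1)$ has minimum power at most $\alpha+o(1)$ over this set.

Hence some sequence $\rho_n\to0$ can be detected from $\mathbb U$ if and only if $\rho^*_n\to0$. This is the condition in Corollary 1(iii).

## 4 | DISCUSSION

A single statistic with an ordinary $\chi^2$ reference distribution gives an asymptotically valid test for every table released in the high-privacy regime. It is asymptotically exact, for all margins, throughout the range of table sizes in which weak dependence can be detected.

The results also apply to tables whose total is kept equal to $n$ by centring the noise, as in Kim et al. (2023). Adding one common $N(0,\sigma_n^2/(rc))$ draw to all cells of such a table recovers our model exactly.

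Some limitations remain. The bounds are not informative for fixed $\mu$, and we do not claim that the remainder $\varepsilon$ or the exponent $1/3$ is optimal. Theorem 3 concerns rates and tests based on $\mathbb U$. It does not compare $T$ with other statistics for a fixed table, or with other privacy mechanisms. We have not evaluated the constants or run simulations.

## REFERENCES

Aliakbarpour, M., Diakonikolas, I., Kane, D., & Rubinfeld, R. (2019). Private testing of distributions via sample permutations. *Advances in Neural Information Processing Systems*, 32.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 170–176.

Awan, J., & Wang, Z. (2023). Simulation-based, finite-sample inference for privatized data. arXiv:2303.05328.

Baik, J., Ben Arous, G., & Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 1643–1697.

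Benaych-Georges, F., & Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 120–135.

Bobkov, S. G., & Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 1028–1052.

Cai, T. T., & Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 46, 60–89.

Choi, Y., Taylor, J., & Tibshirani, R. (2017). Selecting the number of principal components: Estimation of the true rank of a noisy matrix. *Annals of Statistics*, 45, 2590–2617.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Devroye, L., Mehrabian, A., & Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

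Dong, J., Roth, A., & Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84, 3–37.

Gaboardi, M., Lim, H., Rogers, R., & Vadhan, S. (2016). Differentially private chi-squared hypothesis testing: Goodness of fit and independence testing. *Proceedings of ICML*, 2111–2120.

Guggenberger, P., Kleibergen, F., Mavroeidis, S., & Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica*, 80, 2649–2666.

Jung, S., & Kwak, S. W. (2024). Highly private large-sample tests for contingency tables. *Stat*, 13(1), e658.

Kim, I., & Schrab, A. (2023). Differentially private permutation tests. arXiv:2310.19043.

Kim, M., Lee, J., Kwak, S. W., & Jung, S. (2023). Differentially private multivariate statistics with an application to contingency table analysis. arXiv:2211.15019.

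Kleibergen, F., & Paap, R. (2006). Generalized reduced rank tests using the singular value decomposition. *Journal of Econometrics*, 133, 97–126.

Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika*, 43, 128–136.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 4750–4755.

Rogers, R., & Kifer, D. (2017). A new class of private chi-square hypothesis tests. *Proceedings of AISTATS*, 991–1000.

Wang, Y., Lee, J., & Kifer, D. (2015). Revisiting differentially private hypothesis tests for categorical data. arXiv:1511.03376.

## APPENDIX A: PROOFS AND TECHNICAL DETAILS

### A.0.1 | Notation and standard facts

Write $s=\sigma_n$ and $\tau=1+\kappa$. We use $rc\le4k$, $r\le2\sqrt k$ and $c\le2k$ without comment. For a random variable $X$ and a number $x$, the notation $X\preceq x$ means that $(E|X|^j)^{1/j}\le C_jx$ for every $j\ge1$, where $C_j$ depends only on $j$. Such bounds may be added and, by Hölder's inequality, multiplied. A standard Gaussian matrix has independent $N(0,1)$ entries.

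**(F1)** Let $G$ be a $p\times q$ standard Gaussian matrix with $p\le q$. With probability at least $1-2e^{-z^2/2}$, all its singular values lie within $\sqrt p+z$ of $\sqrt q$ (Davidson & Szarek, 2001). Hence $\|G\|\preceq\sqrt q$ and $\|GG^\top-qI\|\preceq\sqrt{pq}$. If $M$ is a $p\times q$ matrix independent of $G$, choose from $M$ a $q\times p$ matrix $V$ with orthonormal columns and $M=MVV^\top$. Then $GV$ is standard Gaussian, so $\|GM^\top\|\le\|M\|\|GV\|$ with $\|GV\|\preceq\sqrt p$.

**(F2)** We have $d_{TV}(N(m,I),N(m',I))\le\|m-m'\|$. For positive definite $\Sigma$, $d_{TV}(N(0,\Sigma),N(0,I))\le\frac32\|\Sigma-I\|_F$ (Devroye et al., 2018, Theorem 1.1).

**(F3)** If $G$ is a centred Gaussian vector and $\mathcal K$ is closed, convex and symmetric, then $P(m+G\in\mathcal K)\le P(G\in\mathcal K)$ for all $m$ (Anderson, 1955).

**(F4)** Let $\gamma$ be $N(m,I)$ conditioned on an open convex set, and let $d\nu\propto h\,d\gamma$ with $h$ smooth and positive. Then $d_{TV}(\nu,\gamma)\le\frac12(E_\nu\|\nabla\log h\|^2)^{1/2}$. This combines Pinsker's inequality with the logarithmic Sobolev inequality for strongly log-concave measures (Bobkov & Ledoux, 2000).

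For any cell probabilities, write

$$Y=\mathbb U/s=\Theta+W+Z .$$

Here $\Theta=EY$, the matrix $W$ holds the centred counts divided by $s$, and $Z$ is standard Gaussian and independent of $W$. We have $E\|W\|_F^2\le\kappa$, and replacing one record changes $\|W\|_F$ by at most $\sqrt2/s$. The bounded differences inequality gives $P(\|W\|_F>\sqrt\kappa+z)\le e^{-z^2/\kappa}$, so $\|W\|_F\preceq\sqrt\kappa$.

Put $t=\|Y\|$, $\hat A=Q(\hat a)$, $\hat B=Q(\hat b)$ and $R=\hat A^\top Y\hat B$. Then

$$Y=t\hat a\hat b^\top+\hat AR\hat B^\top,\qquad \mathbf w=\hat\Gamma^{-1/2}\mathrm{vec}(R),\qquad\hat\Gamma=I+\kappa\hat F^\top D_{\hat\pi}\hat F. \tag{A1}$$

The matrix $\hat\Gamma$ is a function of $(t,\hat a,\hat b)$. Since $\hat\pi$ is a probability vector, $\hat\Gamma\ge I$ and $\mathrm{tr}(\hat\Gamma-I)\le\kappa$.

### A.0.2 | Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* For a Borel set $\mathcal A$, let $\phi(y)=P(y+\mathbf z/s\in\mathcal A)$. Differentiating the Gaussian density shows that the third derivative of $\phi$ along any unit direction is at most $E|g^3-3g|\le\sqrt6$ in absolute value, where $g\sim N(0,1)$.

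Now $(\mathbf x-n\mathbf p)/s=\sum_{i=1}^n\xi_i$, with independent centred $\xi_i$ satisfying $\|\xi_i\|\le\sqrt2/s$. Let $\xi_i'$ be independent centred Gaussian vectors with the same covariance. Then $E\|\xi_i'\|^4\le3(E\|\xi_i\|^2)^2\le12/s^4$. Replace $\xi_i$ by $\xi_i'$, one index at a time. The terms of order at most two in Taylor's formula have equal expectations, so each replacement changes $E\phi(\sum_i\xi_i)$ by at most $C/s^3$. Summing over $i$ proves the claim. □

*Proof of Proposition 1.* (i) We have $u_{1j}/\sqrt n=1/2+Z_{1j}+o_p(1)$ and $\sqrt n\,\check\pi_{1j}=\zeta/2+o_p(1)$. Here $\zeta=1+Z_{11}+Z_{12}$ for $\chi^2_n$, and $\zeta=1+Z_{11}+Z_{12}-Z_{\cdot\cdot}/2$ for $\chi_G^2$. The second row contributes $O_p(1)$ to either statistic. After division by $\sqrt n$, the statistic therefore converges in distribution to

$$\frac2\zeta\sum_{j=1}^2\left(\frac12+Z_{1j}-\frac\zeta2\right)^2 .$$

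The sum is almost surely positive, and $P(\zeta<0)>0$.

(ii) Here $\kappa=1$ and $\|D_\pi-\pi\pi^\top\|_F\le1/r$. By Theorem 1 and (F2), we may assume that $u_{ij}=n/r^2+\sqrt nZ_{ij}$. Then $\check\pi_{ij}=(1+f_i)(1+f_j')/r^2$, where

$$f_i=r^2(\bar Z_{i\cdot}-\bar Z)/\sqrt n,\qquad f_j'=r^2(\bar Z_{\cdot j}-\bar Z)/\sqrt n,$$

and bars denote averages. We have $\sum_if_i=0$, $\max_i|f_i|=o_p(1)$ and $r^{-1}\sum_if_i^2=(1+o_p(1))n^{-1/10}$. The same holds for the $f_j'$.

Let $\tilde Z$ be $Z$ after centring its rows and columns. It is independent of the row and column averages, and

$$\frac{\chi_G^2}{r^2}=\sum_{i,j}\frac{(\tilde Z_{ij}+m_{ij})^2}{(1+f_i)(1+f_j')},$$

where the $m_{ij}$ depend only on these averages. Condition on the averages, on the event that all $|f_i|$ and $|f'_j|$ are at most $1/2$. By (F3), setting $m_{ij}=0$ makes the sum stochastically smaller. The resulting sum has conditional variance at most $Ck$ and conditional mean

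$$k\cdot\frac1r\sum_i\frac1{1+f_i}\cdot\frac1r\sum_j\frac1{1+f'_j}=k\{1+(2+o_p(1))n^{-1/10}\}.$$

The noise in the linearized residual is $\sqrt n(\tilde Z_{ij}+\bar Z)$. The weighted $\chi^2$ law divided by $r^2$ is therefore that of $(1+r^{-2})\chi_k^2+\chi_1^2=k+O_p(\sqrt k)$. Since $n^{-1/10}\sqrt k\to\infty$, the two laws separate. □

### A.0.3 | Proof of Theorem 2

Under $H_0$, $\Theta=\lambda ab^\top$, where $a$ and $b$ are the margins scaled to unit length. Put

$$F=Q(b)\otimes Q(a),\qquad\Gamma=I+\kappa F^\top D_\pi F,\qquad\eta_1=(\sqrt k+\kappa)/\lambda^2 .$$

Lemmas 1–3 are used for tables of all sizes. Lemma 4 serves for large tables, where the sampling noise is negligible. Lemma 5 serves for the remaining tables, where its covariance is well estimated.

**Lemma 1.** (a) Let $\Sigma\ge I_k$ with $\mathrm{tr}(\Sigma-I)\le v$. Let $G\sim N_k(0,I)$ and $\psi(m)=P(\|\Sigma^{-1/2}(m+G)\|^2\le z)$. Then

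$$|\psi(m)-\psi(m')|\le C\|m-m'\|\,\frac{\|m\|+\|m'\|+\sqrt v}{\sqrt{k+v}} .$$

(b) For $x\in[0,1]$, $P((1-x)\chi_k^2\le z)\le P(\chi_k^2\le z)+Cx\sqrt k$.

*Proof.* (a) If $k\le2v$, the claim follows from (F2). Suppose that $k>2v$, and rotate so that $\Sigma^{-1}$ is diagonal with entries $g_j\in(0,1]$. The quadratic form is $X=\sum_jg_j(m_j+G_j)^2$. The Poisson mixture representation of the noncentral $\chi^2$ law gives

$$\frac{\partial\psi}{\partial(m_j^2)}=-\frac12P(z-g_j\chi_2^2<X\le z),$$

with $\chi^2_2$ independent of $X$.

At least $k/2$ of the $g_j$ are at least $1/2$. For $k\ge8$, the modulus of the characteristic function of $X$ at $\omega$ is thus at most $(1+\omega^2)^{-k/8}\le(1+k\omega^2/8)^{-1}$. So the density of $X$ is at most $C/\sqrt k$, and each derivative is at most $C/\sqrt k$ in absolute value. The latter bound is trivial for $k<8$. To conclude, use $\sum_j|m_j^2-m_j'^2|\le\|m-m'\|(\|m\|+\|m'\|)$.

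(b) By Stirling's formula, the density of $\log\chi_k^2$ is at most $C\sqrt k$. This proves the claim for $x\le1/2$, and it is trivial otherwise. □

**Lemma 2.** Let $H=YY^\top-cI-\lambda^2aa^\top$. Then

$$\frac{\|H\|}{\lambda^2}\preceq\frac{\sqrt{r+\kappa}}\lambda+\eta_1,\qquad\|\hat a-a\|\le\frac{C\|H\|}{\lambda^2},\qquad\|\hat b-b\|\le2\|\hat a-a\|+\frac{2\|W+Z\|}\lambda,$$

and $\|\hat F-F\|\le\sqrt2(\|\hat a-a\|+\|\hat b-b\|)$.

*Proof.* Expanding $YY^\top$ and using (F1),

$$\|H\|\le2\lambda\|(W+Z)b\|+\|ZZ^\top-cI\|+2\|ZW^\top\|+\|W\|^2\preceq\lambda\sqrt{r+\kappa}+\sqrt k+\kappa .$$

Let $\theta$ be the angle between $\hat a$ and $a$. Since $\hat a^\top YY^\top\hat a\ge a^\top YY^\top a$,

$$\lambda^2\sin^2\theta\le\mathrm{tr}\{H(\hat a\hat a^\top-aa^\top)\}\le2\|H\|\sin\theta .$$

The entries of $a$ are nonnegative, so the sign convention gives $\|\hat a+a\|\ge1/\sqrt2$. The second claim follows from $\|\hat a-a\|\|\hat a+a\|=2\sin\theta$.

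Next, $t\hat b=Y^\top\hat a$ gives $\|t\hat b-\lambda b\|\le\lambda\|\hat a-a\|+\|W+Z\|$. The third claim follows from $\|\hat b-b\|\le2\|t\hat b-\lambda b\|/\lambda$.

Finally, two reflections differ in norm by twice the sine of the angle between their normals. Hence $\|Q(\hat a)-Q(a)\|\le2\|\hat a-a\|/\|a+e_1\|\le\sqrt2\|\hat a-a\|$. The same holds for $b$, which gives the last claim. □

**Lemma 3.** Let $m=\hat A^\top(\Theta+W)\hat B$, and let $G$ be an $(r-1)\times(c-1)$ standard Gaussian matrix independent of $(W,Z)$. Then

$$d_{TV}\big((W,t,\hat a,\hat b,R),\,(W,t,\hat a,\hat b,m+G)\big)\le C\eta_1 .$$

*Proof.* We may assume that $\eta_1\le1$. Outside a null set, (A1) parametrizes $Y$ bijectively by $(t,\hat a,\hat b,R)$, subject to $\|R\|<t$ and the sign convention. Its differential satisfies $\hat a^\top(dY)\hat b=dt$ and

$$\hat A^\top(dY)\hat b=t\hat A^\top d\hat a-R\hat B^\top d\hat b,\qquad\hat B^\top(dY)^\top\hat a=t\hat B^\top d\hat b-R^\top\hat A^\top d\hat a .$$

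Also $\hat A^\top(dY)\hat B$ equals $dR$ plus terms in $d\hat a$ and $d\hat b$. The Jacobian is therefore $t^{c-r}\det(t^2I-RR^\top)$.

Moreover, $\|Y-\Theta-W\|_F^2$ equals $\|R-m\|_F^2$ plus terms that do not involve $R$. Given $(W,t,\hat a,\hat b)$, the law $\nu$ of $R$ thus has density proportional to

$$h(R)=\det(t^2I-RR^\top)\,1\{\|R\|<t\}$$

with respect to the law $\gamma$ of $m+G$. It remains to bound $E\,d_{TV}(\nu,\gamma)$.

Let $\mathcal K=\{R:\|R\|^2<t^2-\lambda^2/2\}$, an open convex set. On $\mathcal K$,

$$\|\nabla\log h\|_F=2\|(t^2I-RR^\top)^{-1}R\|_F\le4\|R\|_F/\lambda^2 .$$

Let $\nu_{\mathcal K}$ and $\gamma_{\mathcal K}$ be the two laws conditioned on $\mathcal K$. By convexity of $d_{TV}$ and (F4),

$$\begin{aligned}d_{TV}(\nu,\gamma)&\le\nu(\mathcal K^c)+\gamma(\mathcal K^c)+\nu(\mathcal K)\,d_{TV}(\nu_{\mathcal K},\gamma_{\mathcal K})\\&\le\nu(\mathcal K^c)+\gamma(\mathcal K^c)+2\lambda^{-2}(E_\nu\|R\|_F^2)^{1/2}.\end{aligned} \tag{A2}$$

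The final bound is trivial if $\mathcal K$ is empty. Since $\Theta$ has rank one, $E\|R\|_F^2\le E\|Y-\Theta\|_F^2\le rc+\kappa$. So the last term of (A2) has expectation at most $C\eta_1$.

By Lemma 2, $\|H\|/\lambda^2\preceq\sqrt{\eta_1}$. The event $\|H\|<\lambda^2/4$ therefore fails with probability at most $C\eta_1$. On this event, Weyl's inequality gives

$$\|R\|^2<c+\lambda^2/4<t^2-\lambda^2/2 .$$

Hence $E\nu(\mathcal K^c)\le C\eta_1$ and

$$E\gamma(\mathcal K^c)\le C\eta_1+P(\|m+G\|^2-c\ge\lambda^2/4).$$

Now $\|m\|_F\le\lambda\|\hat a-a\|+\|W\|_F\preceq\lambda\sqrt{\eta_1}$. By (F1),

$$(\|m+G\|^2-c)_+\le\|GG^\top-(c-1)I\|+2\|Gm^\top\|+\|m\|^2\preceq\lambda^2\eta_1 .$$

Markov's inequality completes the proof. □

**Lemma 4.** There is a random variable $T_0\ge T$ with $d_K(T_0,\chi_k^2)\le C\kappa/\sqrt k$. If $\kappa\le\sqrt k$, it also satisfies

$$\sup_z\{P(T\le z)-P(T_0\le z)\}\ge C^{-1}\min(1,\eta).$$

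*Proof.* We use the first steps of the Golub–Kahan bidiagonalization of $Y$, started at $a$. Put

$$b_0=\frac{Y^\top a}{\|Y^\top a\|},\qquad g=Q(a)^\top Yb_0,\qquad G_0=Q(a)^\top YQ(b_0),\qquad T_0=\|G_0\|_F^2 .$$

Condition on $W$ and $Z^\top a$. This fixes $b_0$ and leaves $Q(a)^\top Z$ standard Gaussian. As $Q(a)^\top\Theta=0$, the variables $g$ and $G_0$ are then independent and Gaussian, with identity covariances and means of Frobenius norm at most $\|W\|_F$. Lemma 1(a) with $\Sigma=I$, $v=0$ and $m'=0$ gives $d_K(T_0,\chi_k^2)\le C\kappa/\sqrt k$.

We have $\|Yb_0\|^2=\|Y^\top a\|^2+\|g\|^2=\|Y\|_F^2-T_0$. Also $T\le\|R\|_F^2=\|Y\|_F^2-t^2$. Therefore

$$T_0-T\ge t^2-\|Yb_0\|^2\ge0 .$$

To bound this difference from below, put

$$\beta=\|G_0^\top g\|,\qquad\zeta=\beta/\|g\|,\qquad b_1=Q(b_0)G_0^\top g/\beta,\qquad\delta=(\|Yb_0\|^2-\zeta^2)_+ .$$

The vectors $b_0$ and $b_1$ are orthonormal, and $a^\top Yb_1=0$. Thus $\langle Yb_0,Yb_1\rangle=g^\top Q(a)^\top Yb_1=\beta$, and the Cauchy–Schwarz inequality gives $\|Yb_1\|\ge\zeta$. Restricting $Y^\top Y$ to the span of $b_0$ and $b_1$ shows that $t^2-\|Yb_0\|^2$ is at least the larger eigenvalue of $\begin{pmatrix}0&\beta\\\beta&-\delta\end{pmatrix}$. Hence

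$$T_0-T\ge\frac{\beta^2}{\delta+\beta}. \tag{A3}$$

The variables $\|g\|^2$ and $\zeta^2$ are mixtures of noncentral $\chi^2$ variables. They are stochastically at least $\chi^2_{r-1}$ and $\chi^2_{c-1}$, respectively. If $\kappa\le\sqrt k$, it follows that

$$E\delta\le E\big|\|Y^\top a\|^2-c\big|+E\|g\|^2+E(c-\zeta^2)_+\le C(\lambda^2+\sqrt k).$$

Chernoff's bound gives $P(\chi_j^2\le xj)\le\sqrt{ex}$ for all $j\ge1$ and $x>0$. With Markov's inequality, we obtain an absolute constant $C_1$ such that, with probability at least $1/2$,

$$\beta\ge\sqrt k/C_1,\qquad\delta\le C_1(\lambda^2+\sqrt k),\qquad|T_0-k|\le C_1\sqrt k .$$

On this event, (A3) gives $T_0-T\ge\ell$, where $\ell=C_2^{-1}\sqrt k\min(1,\eta)$ for an absolute constant $C_2\ge1$. For $\mathcal I=[k-(C_1+1)\sqrt k,\;k+C_1\sqrt k]$,

$$\int_{\mathcal I}\{P(T\le z)-P(T_0\le z)\}\,dz=E\,\mathrm{length}([T,T_0)\cap\mathcal I)\ge\ell/2 .$$

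Dividing by the length of $\mathcal I$ proves the claim. □

**Lemma 5.** Put $K=\sqrt{k+\kappa}$, and suppose that $K\le4\min(\lambda,s)$. Then

$$d_{TV}(\mathbf w,N_k(0,I))\le C\sqrt\tau K\left(\frac1\lambda+\frac1s\right),\qquad d_K(T,\chi_k^2)\le C\left(\frac\tau\lambda+\frac{\tau+K}s\right).$$

*Proof.* In this proof $m$ and $G$ denote the vectorized matrices of Lemma 3, and $S=F^\top\mathrm{vec}(W)$. By the Cauchy–Schwarz inequality, $\eta_1\le\sqrt\tau K/\lambda^2\le4\sqrt\tau/\lambda$. Since $\|W+Z\|\preceq\sqrt{c+\kappa}\le\sqrt2K$, Lemma 2 yields

$$\|\hat a-a\|\preceq\frac{\sqrt{r+\kappa}}\lambda,\qquad\|\hat b-b\|\preceq\frac{\sqrt{c+\kappa}}\lambda,\qquad\|\hat F-F\|\preceq\frac K\lambda .$$

As $(r+\kappa)(c+\kappa)\le4\tau K^2$,

$$\|m-S\|\le\lambda\|\hat a-a\|\|\hat b-b\|+\|\hat F-F\|\|W\|_F\preceq\sqrt\tau K/\lambda .$$

In particular, $\|m\|+\|S\|\preceq\sqrt\tau$.

The matrix $t\hat a\hat b^\top-\Theta$ has rank at most two and operator norm at most $2\|W+Z\|$. Projection onto the simplex is a contraction, so $\kappa\|\hat\pi-\pi\|\le2\sqrt2\|W+Z\|/s$. Since $\kappa\|\pi\|=\lambda/s$,

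$$\|\hat\Gamma-\Gamma\|_F\le\kappa\|\hat\pi-\pi\|+2\kappa\|\pi\|\|\hat F-F\|\preceq K/s .$$

Put $L=\Gamma^{1/2}\hat\Gamma^{-1/2}$. On symmetric matrices that are at least $I$, the square root is $1/2$-Lipschitz in Frobenius norm. So $\|L-I\|_F\le\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_F\preceq K/s$, and

$$\|Lm-S\|\preceq\sqrt\tau K(\lambda^{-1}+s^{-1}),\qquad\|Lm\|\preceq\sqrt\tau. \tag{A4}$$

We now pass from $\mathbf w$ to a standard Gaussian vector in four steps. In steps 2 and 3 we condition on $(W,Z)$, which fixes $L$, $m$ and $S$.

1. By Lemma 3, replacing $\mathbf w$ by $\hat\Gamma^{-1/2}(m+G)=\Gamma^{-1/2}(Lm+LG)$ costs at most $C\sqrt\tau/\lambda$ in total variation.

2. By (F2), replacing $LG$ by $G$ costs at most $E\min(1,\frac32\|LL^\top-I\|_F)\le CK/s$.

3. By (F2) and (A4), replacing $Lm$ by $S$ costs at most $C\sqrt\tau K(\lambda^{-1}+s^{-1})$ in total variation. For the Kolmogorov distance between the squared norms, use Lemma 1(a) with $\Sigma=\Gamma$ and $v=\kappa$. With (A4), the cost is then at most $C\tau(\lambda^{-1}+s^{-1})$.

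4. Since $F^\top\pi=0$, the vector $S+G$ has the law of $F^\top\mathbf u/s$. By Theorem 1, it is within $C\kappa/s$ of $N_k(0,\Gamma)$ in total variation.

Adding the four costs gives both bounds. □

*Proof of Theorem 2.* Part (iii) is Lemma 5 when $K\le4\min(\lambda,s)$, and it is trivial otherwise. For (i) and (ii), we may assume that $\varepsilon\le1$. Note that $s=\tau/\varepsilon^2$.

*Case 1: $\sqrt k\le\kappa/\varepsilon$.* Here

$$\lambda\ge\frac n{s\sqrt{rc}}\ge\frac{\kappa s}{2\sqrt k}\ge\frac\tau{2\varepsilon},\qquad K\le\frac{2\tau}\varepsilon\le4\min(\lambda,s).$$

Lemma 5 gives $d_K(T,\chi_k^2)\le C\varepsilon$. This proves (i) and the upper bound in (ii). The lower bound holds trivially, because $\eta\le K/\lambda^2\le8\varepsilon$.

*Case 2: $\sqrt k>\kappa/\varepsilon$.* Here $\kappa/\sqrt k<\varepsilon\le1$ and $\eta_1\le2\eta$. Lemma 4 gives (i) and the lower bound in (ii).

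For the upper bound, Lemma 3 and then (F3), applied conditionally on $(W,Z)$, give

$$P(T\le z)\le P(G^\top\hat\Gamma^{-1}G\le z)+C\eta,$$

where $G\sim N_k(0,I)$ is independent of $\hat\Gamma$. Write $G^\top\hat\Gamma^{-1}G=(1-J)\|G\|^2$. The variable $J\in[0,1]$ depends only on $\hat\Gamma$ and $G/\|G\|$, so it is independent of $\|G\|^2$. Its mean is $E\,\mathrm{tr}(I-\hat\Gamma^{-1})/k\le\kappa/k$. By Lemma 1(b),

$$P(T\le z)\le P(\chi_k^2\le z)+C\kappa/\sqrt k+C\eta .$$

Together with (i) and $d_K\le1$, this proves the upper bound in (ii). □

### A.0.4 | Proof of Theorem 3

*Proof of (i).* Here $\kappa$ is bounded. Take any sequence of alternatives with $\rho(\pi)\ge\rho_n$. Put

$$M=\Theta+W,\qquad P_a=I-\hat a\hat a^\top,\qquad P_b=I-\hat b\hat b^\top,\qquad\Delta=P_aM,\qquad\delta=\|\Delta\|_F .$$

We first show that $\delta/k^{1/4}\to\infty$ in probability. Let $\Pi$ be the table of probabilities and $|\cdot|_1$ the entrywise $\ell_1$ norm. The bilinear map

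$$\mathcal B(X,X')=(\mathbf 1^\top X'\mathbf 1)X-X\mathbf 1\mathbf 1^\top X'$$

satisfies $|\mathcal B(X,X')|_1\le2|X|_1|X'|_1$ and $|\mathcal B(\Pi,\Pi)|_1=\rho(\pi)$. If $\Lambda$ has rank at most one, then $\mathcal B(\Lambda,\Lambda)=0$. With $x=|\Pi-\Lambda|_1$, it follows that

$$\rho(\pi)\le\min\{2,\,2x(2+x)\}\le6x\le6\sqrt{rc}\,\|\Pi-\Lambda\|_F .$$

Since $M-\Delta$ has rank at most one, $\delta\ge n\rho_n/(6s\sqrt{rc})-\|W\|_F$. The claim follows from $\rho_n/\rho_n^*\to\infty$.

Next we bound

$$\|R\|_F^2=\|P_aY\|_F^2=\delta^2+2\langle\Delta,Z\rangle+\|P_aZ\|_F^2 .$$

By (F1), $\|P_aZ\|_F^2\ge\|Z\|_F^2-\|Z\|^2\ge k-O_p(\sqrt k)$. Let $a_0$ be a leading left singular vector of $M$, and put $\Delta_0=(I-a_0a_0^\top)M$. This matrix is independent of $Z$, and $\|\Delta_0\|_F\le\delta$. The difference $\Delta-\Delta_0$ has rank at most two, and its rows lie in the row space of $M$. With $V$ as in (F1),

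$$|\langle\Delta,Z\rangle|\le|\langle\Delta_0,Z\rangle|+2\sqrt2\,\delta\|ZV\|=\delta\,O_p(k^{1/4}).$$

It remains to account for the standardization. We have $T=\|R\|_F^2-\|\Omega^{1/2}\mathrm{vec}(R)\|^2$, where $\Omega=I-\hat\Gamma^{-1}$ satisfies both $\Omega\le(\kappa/\tau)I$ and $\Omega\le\kappa\hat F^\top D_{\hat\pi}\hat F$. Write $\mathrm{vec}(R)=\hat F^\top\mathrm{vec}(M)+\hat F^\top\mathrm{vec}(Z)$. Applying the first bound to the first term and the second bound to the second term gives

$$\|\Omega^{1/2}\mathrm{vec}(R)\|\le\delta\sqrt{\kappa/\tau}+\sqrt\kappa\max_{i,j}|(P_aZP_b)_{ij}| .$$

The maximum is at most $\max_j\|Ze_j\|+\|P_aZ\hat b\|$. The first of these terms is $O_p(\sqrt r+\sqrt{\log c})=O_p(k^{1/4})$. For the second, $t\hat b=Y^\top\hat a$ and (F1) give

$$t\|P_aZ\hat b\|=\|P_a(ZM^\top+ZZ^\top-cI)\hat a\|=(\|M\|+\sqrt c)\,O_p(\sqrt r).$$

Also $t^2\ge\|Y^\top a_0\|^2$, which given $M$ is noncentral $\chi^2_c$ with noncentrality $\|M\|^2$. So $(\|M\|+\sqrt c)/t=O_p(1)$, and $\|P_aZ\hat b\|=O_p(k^{1/4})$.

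Combining these estimates,

$$T\ge k+\delta^2/\tau-O_p(\sqrt k)-\delta\,O_p(k^{1/4}).$$

Thus $(T-k)/\sqrt k\to\infty$ in probability, while the critical value is at most $k+\sqrt{2k/\alpha}$. □

*Proof of (ii).* We adapt the random-sign construction of Paninski (2008). Divide a $2\lfloor r/2\rfloor\times2\lfloor c/2\rfloor$ subtable into $N\ge k/4$ blocks of size $2\times2$. Let $\pi^0$ be uniform on this subtable, so that $H_0$ holds. In each block, select one of the two diagonals independently and uniformly. Give its cells probability $(1+\rho_n)/(4N)$ and the other two cells probability $(1-\rho_n)/(4N)$. Every resulting $\pi$ has the margins of $\pi^0$, and $\rho(\pi)=\rho_n$.

Under either hypothesis the sample can be generated as follows. Each record chooses a block uniformly and is marked with probability $\rho_n$. An unmarked record chooses a cell of its block uniformly. A marked record does the same under $\pi^0$, and chooses a cell of the selected diagonal uniformly under the alternative.

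Condition on the unmarked counts and on the numbers $n_l\sim\mathrm{Bin}(n,\rho_n/N)$ of marked records in the blocks. These variables have the same joint law under both hypotheses, and given them the blocks are independent. After subtracting its conditional mean, which is common to both hypotheses, block $l$ of $Y$ is a mixture of laws $N_4(\xi,I)$ with $E\xi=0$ and $\|\xi\|\le n_l/s$.

If $n_l\le s$, the $\chi^2$ divergence of either mixture from $N_4(0,I)$ is $Ee^{\langle\xi,\xi'\rangle}-1\le(n_l/s)^4$, where $\xi'$ is an independent copy of $\xi$. The squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$ between the two mixtures is therefore at most $4(n_l/s)^4$. This bound is trivial when $n_l>s$.

The squared Hellinger distance is subadditive over independent blocks and dominates $d_{TV}^2$. Hence the laws of $\mathbb U$ under $\pi^0$ and under the mixed alternative satisfy

$$d_{TV}^2\le\frac4{s^4}\sum_{l=1}^NEn_l^4\le\frac C{s^4}\left\{\frac{(n\rho_n)^4}{N^3}+n\rho_n\right\}\le C\left\{\left(\frac{\rho_n}{\rho_n^*}\right)^4+n\mu^4\right\}\to0 .$$

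The average power of any test over these alternatives thus exceeds its type I error at $\pi^0$ by at most $o(1)$. □
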